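# The Optimal Sliding Band of Fast Multi-Rate Output Feedback for Non-Minimum Phase Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest sliding band that multi-rate output feedback can guarantee from samples of finite accuracy. The plant is linear, minimal, single-input and non-minimum phase, with relative degree $r$. The matched disturbance is bounded by $d_0$ and constant over each input period $\tau$. The output is sampled at fixed phases of the period with error at most $\eta$. The input is unconstrained in size and is updated, on average, at most once every $h$ time units. For single-output plants without zeros on the imaginary axis, the best band over all deterministic event-triggered controllers is
$$(1+o(1))\Big[d_0h+\Phi\Big(d_0,\frac{\eta}{\kappa\tau^{r+1}}\Big)\Big]\qquad(h,\eta\to0).$$
Here $\Phi$ is the value of a convex program over the zero dynamics. The constant $\kappa$, assumed positive, is proportional to the oscillation of the Bernoulli polynomial of degree $r+1$ over the sampling phases. For these plants, two samples per period suffice to leading order, and the best small period gives a band of order $\eta^{1/(r+2)}$. For the other plants in the class, with at least three equally spaced samples per period, the formula holds within a factor $3/2$.

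## 1 Introduction

Multi-rate state estimation (MRSE) recovers the state of a plant from several output samples taken while the input is held. Hagiwara and Araki [2] showed that it can realize any state feedback, and it has been used in sliding mode control (SMC) to replace the state measurement [3]. Its appeal is greatest for non-minimum phase plants. In continuous time these plants admit no observer that is insensitive to an unknown input [4]. Multi-rate sampling removes the offending zeros, apart from a zero at the origin, provided that the unknown input is also held [5].

Practical drawbacks of multi-rate controllers have long been recognized [6], as has the fragility of moving zeros by generalized holds [7]. Kumari, Bandyopadhyay, Kim and Shim [1] addressed the numerical difficulty at small sampling periods. They rewrote MRSE in delta operator form, so that the matrix to be inverted stays well conditioned, and combined it with event-triggered SMC. Their theorems bound the sliding variable for any controllable and observable single-input plant, assuming exact samples and a disturbance that is constant over each period. This raises the question of how far their band can be reduced, and how accurate the samples must then be.

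Sharp limits are known in neighbouring problems. Zapf et al. [8] obtain the optimal accuracy orders for a sampled double integrator with exact state measurements. Seeber and Haimovich [9] treat optimal differentiation under bounded noise. Baranowski [10] determines how many samples minimax state reconstruction needs when the input is known. For held unknown inputs and unstable zeros, the closest result is that of Naghnaeian, Hirzallah and Voulgaris [5]. They exclude unbounded inputs whose effect on the samples stays bounded, but do not quantify what remains hidden as the period shrinks.

The main contribution of this paper is the formula in the abstract, proved as a lower bound for every deterministic controller and matched by a linear one (Theorem 3). The underlying fact is that, as $\tau\to0$, the extra samples act on the zero dynamics as a sensor of the *derivative* of the disturbance, with error $\eta/(\kappa\tau^{r+1})$. When $\kappa>0$, the band can therefore tend to zero only if $\eta=o(\tau^{r+1})$, in whatever form the estimator is written. For single-output plants whose only zero is positive, we find the precision threshold at which the band of [1] ceases to be improvable to leading order.

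Section 2 fixes the setting. Section 3 determines what the samples can hide, and Section 4 converts this into the optimal band. Section 5 gives examples and Section 6 concludes. The longer proofs are in the appendices.

**Notation:** $|\cdot|$ is the maximum norm of a vector, and $\|f\|$ is the essential supremum of $|f(t)|$ over $t\le0$. A signal is *held* if it is constant on each $[k\tau,(k+1)\tau)$. The letter $K$ denotes positive constants that may change between occurrences and depend only on the data $A,B,C,c,\Theta$ introduced below. Terms $o(1)$ may also depend on $d_0$.

## 2 Preliminaries

### 2.1 Plant and multi-rate measurements

Consider
$$\dot\xi=A\xi+B(u+d),\qquad y=C\xi,\qquad s=c^\top\xi,\tag{1}$$
with $\xi\in\mathbb R^n$, $y\in\mathbb R^p$, scalar $u$ and $d$, and sliding variable $s$. We write $s(k)$ and $u(k)$ for the values at time $k\tau$. The following assumptions are in force throughout.

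**Assumption 1.** $(A,B)$ is controllable, $(A,C)$ is observable, and $(A,B,C)$ has an invariant zero with nonnegative real part.

**Assumption 2.** The disturbance is any held signal with $|d|\le d_0$, where $d_0>0$.

**Assumption 3.** $c^\top B=1$, and the sliding dynamics, given by $(I-Bc^\top)A$ on $\ker c^\top$, are Hurwitz.

Up to normalization this is the setting of [1], restricted to non-minimum phase plants. The relative degree $r$ is the least integer for which
$$g:=CA^{r-1}B\ne0 .$$
Fix a row $C_1$ of $C$ such that $g_1:=C_1A^{r-1}B$ satisfies $|g_1|=|g|$.

Fix a finite nonempty set of phases $\Theta\subset[0,1)$. At each instant $(k+\theta)\tau$ with $\theta\in\Theta$, the controller receives $y+v$. The error $v$ is arbitrary subject to $|v|\le\eta$, where $\eta>0$. The pattern in [1] is $\Theta_N=\{0,1/N,\dots,(N-1)/N\}$ with $N\ge n$.

### 2.2 Event-triggered controllers

A *controller* is any sequence of deterministic maps giving the held input $u(k)$ from the measurements taken before $k\tau$. An *update* is an index $k$ with $u(k)\ne u(k-1)$.

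**Definition 1** (Optimal band). Let $h=M\tau$ with $M$ a positive integer. A controller is *$h$-sparse* if, along every closed-loop trajectory,
$$\limsup_{k\to\infty}\frac{\#\{\text{updates up to }k\}}{k}\le\frac1M .$$
Its *band* is the supremum of $\limsup_k|s(k)|$ over initial states, disturbances and errors. The *optimal band* $\Omega^*(\tau,\eta,h)$ is the infimum of the band over all $h$-sparse controllers.

For $h=\tau$ every controller qualifies. Memory, input size and the triggering rule are unrestricted.

### 2.3 Zero dynamics

A *trajectory* is a pair $(z,w)$ satisfying $\dot z=Az+Bw$. Let $\mathcal Z$ be the space of bounded trajectories on $(-\infty,0]$ with $Cz\equiv0$. Define
$$\Phi(D,L)=\sup\{c^\top z(0):(z,w)\in\mathcal Z,\ \|w\|\le D,\ \|\dot w\|\le L\}.\tag{2}$$
This function is nondecreasing in each argument, and $\Phi(aD,aL)=a\Phi(D,L)$ for $a>0$. In particular,
$$\Phi(D,aL)\ge a\,\Phi(D,L)\qquad(0<a\le1).\tag{3}$$

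**Lemma 1.** *The space $\mathcal Z$ is nonzero and finite-dimensional, and its elements are smooth. Moreover:*

1. *On $\mathcal Z$, $\|w^{(j)}\|\le K\|\dot w\|$ for $1\le j\le r+2$, and $\|\dot w\|\le K\min\{\|w\|,\|c^\top z\|\}$.*
2. *For $0<D<\infty$ and $L>0$, the supremum (2) is positive and attained, and every feasible pair has $\|c^\top z\|\le\Phi(D,L)$. Also, $\Phi(D,L)=\Phi(D,\infty)$ for large $L$.*
3. *If $0$ is a zero of the plant, then $\Phi(d_0,0)>0$. Otherwise $\Gamma:=\Phi(\infty,1)\in(0,\infty)$, and there is $K_0$ such that $\Phi(D,L)=\Gamma L$ whenever $D\ge K_0L$.*

**Proof.** Differentiating $C_1z=0$ a total of $r$ times gives
$$C_1A^rz+g_1w=0.\tag{4}$$
Hence $z$ solves an autonomous linear equation. So $\mathcal Z$ is finite-dimensional, consists of smooth pairs, and is closed under differentiation. It is nonzero because it contains the real and imaginary parts of the exponential motion associated with the zero in Assumption 1.

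By observability, $\|w\|$ is a norm on $\mathcal Z$. So is $\|c^\top z\|$, because a solution of the Hurwitz sliding dynamics that is bounded in backward time vanishes. Equivalence of norms gives item 1. It also gives item 2, since the feasible set is invariant under sign changes and shifts into the past.

If $\dot w=0$, observability applied to $\dot z$ shows that $(z,w)$ is constant. A nonzero constant element exists exactly when $0$ is a zero, and then $\Phi(d_0,0)>0$. Otherwise $\|\dot w\|$ is a norm, so $\|w\|\le K_0\|\dot w\|$, which gives item 3. ∎

### 2.4 Bernoulli functions and splines

Let $\mathsf B_j$ be the Bernoulli polynomials and put $b_j(x)=\mathsf B_j(x-\lfloor x\rfloor)/j!$. Then $b_0=1$, $b_j'=b_{j-1}$ off the integers, and $b_j$ is continuous for $j\ge2$. Define
$$\kappa=\frac{|g|}{2}\Big(\max_\Theta b_{r+1}-\min_\Theta b_{r+1}\Big),\qquad \bar\kappa=|g|\max_\Theta|b_{r+1}|\ \ge\kappa.\tag{5}$$

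**Remark 1.** The following facts are standard [11]. First, $\mathsf B_j(1-x)=(-1)^j\mathsf B_j(x)$. For odd $j\ge3$, the only zeros in $[0,1]$ are $0,\frac12,1$. For even $j\ge2$, $\mathsf B_j$ is monotone on $[0,\frac12]$, with
$$\mathsf B_j(\tfrac13)=-\tfrac12(1-3^{1-j})\mathsf B_j(0),\qquad \mathsf B_j(\tfrac12)=-(1-2^{1-j})\mathsf B_j(0).$$
For $\Theta=\Theta_N$ it follows that:

- if $r$ is even and $N\ge3$, then $\kappa=\bar\kappa>0$;
- if $r$ is odd and $N\ge2$, then $\kappa\ge\frac23\bar\kappa>0$, since $\Theta_N$ contains $0$ and a point of $[\frac13,\frac12]$.

A plant with a zero has $n\ge r+1$, so these cases include every $N$ allowed in [1].

Let $\mathcal S$ be the space of $C^{r-1}$ functions on $[0,r+1]$ that are polynomials of degree at most $r$ between consecutive integers. Let $Q$ be the cardinal B-spline of degree $r$, supported on $[0,r+1]$. We use three classical facts [12]:

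- $Q\ge0$ and $\sum_{j\in\mathbb Z}Q(x+j)=1$.
- The functions $Q(\cdot-i)$, $-r\le i\le r$, form a basis of $\mathcal S$.
- (Schoenberg–Whitney) An element of $\mathcal S$ is determined by its values at points $x_1<\dots<x_{2r+1}$ of $[0,r+1]$ whenever $l-r-1<x_l<l$ for all $l$.

**Lemma 2.** *Let $\theta_1,\theta_2\in\Theta$ be distinct, and let $X=\{j+\theta_i:0\le j\le r,\ i=1,2\}$. Then $\sup|S^{(r)}|\le K\max_X|S|$ for $S\in\mathcal S$. Furthermore, the functional*
$$\Lambda Y=\sum_{j=0}^r\big[Q(j+\theta_2)Y(r-j+\theta_1)-Q(j+\theta_1)Y(r-j+\theta_2)\big]\tag{6}$$
*vanishes on $\mathcal S$ and satisfies*
$$|\Lambda Y|\le2\max_X|Y|,\qquad \Lambda b_{r+1}=b_{r+1}(\theta_1)-b_{r+1}(\theta_2).$$

**Proof.** Order $X$ as $x_0<\dots<x_{2r+1}$, so that $j\le x_{2j}<x_{2j+1}<j+1$ for $0\le j\le r$. These inequalities imply $l-r-1<x_l<l$ for $1\le l\le2r+1$. Hence $\max_X|S|$ is a norm on $\mathcal S$, and the first claim follows.

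For $Y=Q(\cdot-i)$, the sum in (6) may be extended to all $j\in\mathbb Z$. The substitution $j\mapsto r-i-j$ interchanges its two parts, so $\Lambda Y=0$. The last two claims hold because each family of weights is nonnegative with sum one, and $b_{r+1}$ has period one. ∎

## 3 Limits of MRSE at fast sampling

**Definition 2** (Hidden trajectory). A bounded trajectory $(z,w)$ on $(-\infty,0]$ is *$(\tau,\eta)$-hidden* if $w$ is held and $|Cz|\le\eta$ at every sampling instant before $0$. Put
$$\rho(D)=\sup\{c^\top z(0):(z,w)\text{ is }(\tau,\eta)\text{-hidden},\ \|w\|\le D\}.$$

For small $\tau$, any trajectory with $|w|\le D$ and samples bounded by $\eta$ on $[t-1,t)$ satisfies
$$|z(t)|\le K(D+\eta).\tag{7}$$
Indeed, $z(t+\sigma)=e^{A\sigma}z(t)+O(D)$ for $\sigma\in[-1,0]$. By observability, the maximum of $|Ce^{A\sigma}x|$ over any sufficiently dense subset of $[-1,0]$ is at least $|x|/K$. In particular, $\rho(D)$ is finite.

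### 3.1 Construction of hidden trajectories

The inputs in $\mathcal Z$ are smooth, so Assumption 2 excludes all but the constant ones. We imitate them by held inputs and compute the resulting output ripple. Its Bernoulli shape is familiar from spline approximation and the Euler–Maclaurin formula [11, 13].

**Lemma 3.** *Let $(z,w)$ be a smooth bounded trajectory on $(-\infty,0]$ with $V:=\max_{1\le j\le r+2}\|w^{(j)}\|<\infty$. For small $\tau$ there is a trajectory $(\tilde z,\tilde w)$ with $\tilde w$ held such that*
$$\|\tilde z-z\|+\|\tilde w-w\|\le K\tau V,$$
$$\big|C\tilde z(t)-Cz(t)+\tau^{r+1}b_{r+1}(t/\tau)\,g\,\dot w(t)\big|\le K\tau^{r+2}V\qquad(t\le0).\tag{8}$$

The proof is in Appendix A. Call the plant *regular* if $p=1$ and no zero lies on the imaginary axis. Put $\kappa_*=\kappa$ for regular plants and $\kappa_*=\bar\kappa$ otherwise.

**Theorem 1.** *For small $\tau$ and all $D,\eta>0$,*
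$$\rho(D)\ge(1-K\tau)\,\Phi\Big(D,\frac{\eta}{(\kappa_*+K\tau)\tau^{r+1}}\Big).\tag{9}$$

**Proof.** Let $L$ be the second argument of $\Phi$ in (9), and let $(z,w)$ attain $\Phi(D,L)$. Apply Lemma 3. By Lemma 1, $V\le K\|\dot w\|\le K\min\{L,D,\Phi(D,L)\}$. Therefore
$$\|\tilde w\|\le(1+K\tau)D,\qquad c^\top\tilde z(0)\ge(1-K\tau)\Phi(D,L).\tag{10}$$
By (8), the samples of $C\tilde z$ are bounded by $(\bar\kappa+K\tau)\tau^{r+1}L$. If $\kappa_*=\bar\kappa$, this is at most $\eta$ for a suitable constant in (9). Dividing $(\tilde z,\tilde w)$ by $1+K\tau$ proves the claim in that case.

For a regular plant we first centre the ripple. Write the transfer function as $\mathsf n/\mathsf a$, with $\mathsf a$ the characteristic polynomial of $A$. In controllable canonical coordinates, trajectories have state $(\phi,\dots,\phi^{(n-1)})$, input $\mathsf a(\frac d{dt})\phi$ and output $\mathsf n(\frac d{dt})\phi$. Thus, on $\mathcal Z$, the function $\dot w$ is a sum of terms $t^je^{\lambda t}$ with $\operatorname{Re}\lambda>0$.

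The equation $\mathsf n(\frac d{dt})\psi=g\dot w$ has a solution of the same form, which can be chosen linearly in $\dot w$. It defines a trajectory $(\hat z,\hat w)$ with $C\hat z=g\dot w$. By finite dimensionality, this trajectory and its first $r+2$ derivatives are bounded by $K\|\dot w\|$ on $(-\infty,0]$.

Let $m$ be the midpoint of $\max_\Theta b_{r+1}$ and $\min_\Theta b_{r+1}$. Apply Lemma 3 to $(z,w)+m\tau^{r+1}(\hat z,\hat w)$. Then (10) still holds, and
$$C\tilde z(t)=\tau^{r+1}\big(m-b_{r+1}(t/\tau)\big)g\dot w(t)+O(\tau^{r+2}L).$$
The samples are now bounded by $(\kappa+K\tau)\tau^{r+1}L$, and we conclude as before. ∎

### 3.2 Detection of hidden trajectories

The functional (6) measures the ripple with the same constant $\kappa$, whatever held input produced it. This gives the converse.

**Lemma 4.** *Let $\kappa>0$. Let $(z_\nu,w_\nu)$ be uniformly bounded and $(\tau_\nu,\eta_\nu)$-hidden, where $\tau_\nu,\eta_\nu\to0$ and $\eta_\nu/(\kappa\tau_\nu^{r+1})\to L\in[0,\infty]$. Then there is $(z,w)\in\mathcal Z$ with*
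$$\|w\|\le\limsup\|w_\nu\|,\qquad\|\dot w\|\le L,$$
*such that, along a subsequence, $z_\nu\to z$ uniformly on bounded intervals. If $L<\infty$, then also $w_\nu\to w$ uniformly on every interval $[-T,0)$.*

The proof is in Appendix B.

**Theorem 2.** *Let $\kappa>0$. As $(\tau,\eta)\to0$ in any manner,*
$$\rho(d_0)\le(1+o(1))\,\Phi\Big(d_0,\frac{\eta}{\kappa\tau^{r+1}}\Big).$$

**Proof.** It suffices to consider sequences along which $L_\nu:=\eta_\nu/(\kappa\tau_\nu^{r+1})$ has a limit $L\in[0,\infty]$. Let $(z_\nu,w_\nu)$ be any hidden trajectories with $\|w_\nu\|\le d_0$.

(i) Suppose that $L>0$ or that $0$ is a zero. Lemma 1 and (3) give $\liminf\Phi(d_0,L_\nu)\ge\Phi(d_0,L)>0$. By (7) and Lemma 4, $\limsup c^\top z_\nu(0)\le\Phi(d_0,L)$, as required.

(ii) Suppose that $L=0$ and that $0$ is not a zero. Then $\Phi(d_0,L_\nu)=\Gamma L_\nu$ eventually. We claim that $m_\nu:=\sup_{t<0}(|z_\nu(t)|+|w_\nu(t)|)$ is $O(L_\nu)$.

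If not, pass to a subsequence with $L_\nu/m_\nu\to0$. Shift each trajectory by whole periods so that $|z_\nu|+|w_\nu|\ge m_\nu/2$ somewhere in $[-\tau_\nu,0)$, and divide it by $m_\nu$. The result is $(\tau_\nu,\eta_\nu/m_\nu)$-hidden. Lemma 4 then gives an element of $\mathcal Z$ with $\dot w=0$ and $|z(0)|+|w(0)|\ge\frac12$. This is impossible, since $0$ is not a zero.

Hence Lemma 4 applies to $(z_\nu,w_\nu)/L_\nu$, with limiting ratio $1$. It yields $\limsup c^\top z_\nu(0)/L_\nu\le\Gamma$. ∎

**Remark 2.** Step 1 of Appendix C shows that $\rho(d_0)$ is unchanged if the trajectories must start from rest. It is therefore the largest displacement of $s$ that a held actuator attack of amplitude $d_0$ can cause while changing no sample by more than $\eta$. Theorems 1 and 2 thus quantify the protection established in [5].

## 4 Optimal band of event-triggered control

### 4.1 From estimation to control

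The next proposition uses two standard ideas. One is the comparison of mirrored, indistinguishable disturbances, as in [8]. The other is the optimality of linear estimates of a linear functional, due to Smolyak; see [14].

**Proposition 1.** *For small $h$, all $\eta>0$ and all $0<D\le d_0$,*
$$\rho(D)+(d_0-D)h(1-Kh)\le\Omega^*\le\frac{\rho(d_0)+d_0h}{1-Kh}.\tag{11}$$
*The upper bound is approached by the law $u=-\hat s/h$, updated every $h$ time units, where $\hat s$ is a fixed linear function of finitely many past samples and inputs. This law keeps the state bounded, and its band also holds between sampling instants.*

The proof is in Appendix C. We can now prove the main result.

**Theorem 3.** *Let Assumptions 1–3 hold and let $\kappa>0$. As $(h,\eta)\to0$, uniformly over all $\tau$ such that $h/\tau$ is a positive integer,*
$$(1-o(1))\Big[d_0h+\Phi\Big(d_0,\frac{\eta}{\kappa_*\tau^{r+1}}\Big)\Big]\le\Omega^*\le(1+o(1))\Big[d_0h+\Phi\Big(d_0,\frac{\eta}{\kappa\tau^{r+1}}\Big)\Big].\tag{12}$$
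*The two brackets coincide if the plant is regular, or if $r$ is even and $\Theta=\Theta_N$ with $N\ge3$. If $r$ is odd and $\Theta=\Theta_N$ with $N\ge2$, they differ by a factor of at most $3/2$.*

**Proof.** The upper bound follows from Proposition 1 and Theorem 2.

For the lower bound, put $L_*=\eta/(\kappa_*\tau^{r+1})$. By (3), (9) and (11), for $0<D\le d_0$,
$$\Omega^*\ge(1-Kh)\big[\Phi(D,L_*)+(d_0-D)h\big].$$
Consider a sequence along which $L_*$ converges in $[0,\infty]$. If the limit is positive, or if $0$ is a zero, then $\Phi(d_0,L_*)$ stays away from zero. The term $d_0h$ is then negligible, and we take $D=d_0$. Otherwise take $D=K_0L_*\to0$, for which $\Phi(D,L_*)=\Phi(d_0,L_*)$ eventually, by Lemma 1.

The final assertions follow from the definition of $\kappa_*$, Remark 1 and (3). ∎

When the brackets coincide, the cost of sparse updates and the cost of finite precision add with sharp constants. No triggering rule then improves on periodic updates to leading order in the worst case.

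### 4.2 Choice of the sampling period and phases

**Corollary 1.** *Suppose that $\kappa>0$ and that $0$ is not a zero. For a sufficiently small fixed $h_0$, the infimum of $\Omega^*$ over $\tau$ and $h\le h_0$ has exact order $\eta^{1/(r+2)}$ as $\eta\to0$. If $\kappa_*=\kappa$, it equals*
$$(1+o(1))\,\frac{r+2}{r+1}\,d_0\tau_*,\qquad \tau_*=\Big(\frac{(r+1)\Gamma\eta}{\kappa d_0}\Big)^{1/(r+2)} .$$

**Proof.** Taking $h=\tau=\tau_*$ in (12) gives the upper bound. Conversely, along any sequence with $\Omega^*\to0$, (11) with $D=d_0/2$ forces $h\to0$. Then (12) forces $L_*\to0$, so
$$\Omega^*\ge(1-o(1))\Big[d_0\tau+\frac{\Gamma\eta}{\kappa_*\tau^{r+1}}\Big].$$
Minimizing over $\tau$ completes the proof. ∎

In this setting a small band $\Omega$ requires samples accurate to $(r+2)\log_2(1/\Omega)-O(1)$ binary places. Note that the disturbance class of Assumption 2 varies with $\tau$, as it does in [1].

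**Corollary 2.** *For a regular plant with $\kappa>0$, keeping only two phases at which $b_{r+1}$ is largest and smallest on $\Theta$ changes $\Omega^*$ by a factor $1+o(1)$ as $(h,\eta)\to0$. If $r$ is odd, no pattern has a larger $\kappa$ than $\Theta_2$. If $r$ is even, then for every plant under consideration and small $h$, the pattern $\Theta_2$ gives*
$$\Omega^*\ge(1-K\tau)\,\Phi\Big(d_0,\frac{\eta}{K\tau^{r+2}}\Big).$$

**Proof.** The first claim follows from Theorem 3, because $\kappa$ is unchanged. For odd $r$, the extrema of $b_{r+1}$ are at $0$ and $\frac12$. For even $r$, it vanishes at both points, so $\kappa_*=0$. Now use (9) and (11) with $D=d_0$. ∎

Thus, for regular plants, doubling the output rate is already optimal when $r$ is odd. When $r$ is even, doubling requires at least one more power of $\tau$ in precision than tripling does.

## 5 Examples

### 5.1 Example 1: comparison with the delta operator design

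Let $p=1$ and $N=n=r+1$, and let the only zero be $\lambda>0$. Write $C_o$ for the observability matrix. By (4), $\mathcal Z$ is spanned by $e^{\lambda t}(z_\lambda,1)$, where $z_\lambda=-C_o^{-1}(0,\dots,0,g)^\top$. Theorem 3 becomes
$$\Omega^*=(1+o(1))\Big[d_0h+|c^\top z_\lambda|\min\Big\{d_0,\frac{\eta}{\kappa\lambda\tau^{r+1}}\Big\}\Big].\tag{13}$$

In the notation of [1], the estimator of that paper has error $L_u^\delta d(k-1)$ on exact data, where
$$L_u^\delta=B_\tau-A_\tau(C_o^\delta)^{-1}D_o^\delta .$$
As $\tau\to0$, we have $A_\tau\to I$, $B_\tau\to0$, $C_o^\delta\to C_o$ and $D_o^\delta\to(0,\dots,0,g)^\top$. Hence $L_u^\delta\to z_\lambda$. For a fixed, sufficiently large switching gain, the band proved in [1, Theorem 2 and Appendix A] is therefore $d_0|c^\top z_\lambda|+O(\tau)$.

This is the saturation level in (13). If $\eta\ge\kappa\lambda d_0\tau^{r+1}$, no controller improves on it to leading order. Below this threshold, that term can be reduced in proportion to $\eta$, and no further.

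### 5.2 Example 2: a third-order plant

Take the second example of [1] and reflect its zero into the right half-plane:
$$A=\begin{bmatrix}-2&1&0\\-2&0&1\\-1&0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\5\\-4\end{bmatrix},\quad C=\begin{bmatrix}1&0&0\end{bmatrix},\quad c=\frac19\begin{bmatrix}-1\\1\\-1\end{bmatrix}.$$
The sliding dynamics have eigenvalues $(-1\pm i\sqrt3)/2$. Here $r=2$, $g=5$, $\lambda=4/5$ and $z_\lambda=(0,0,-5)^\top$. For $N=3$ we get $\kappa=5/162$, so the leading term in (13) is
$$d_0h+\tfrac59\min\{d_0,\ 40.5\,\eta/\tau^3\}.$$
With $d_0=0.05$ and the period $\tau=0.01$ used in [1], saturation occurs already at $\eta\approx1.2\times10^{-9}$. The table evaluates the leading term for $\eta=10^{-8}$ and $h=\tau$.

| $\tau$ | 0.001 | 0.01 | 0.03 | $\tau_*\approx0.061$ | 0.1 |
|---|---|---|---|---|---|
| Leading term | 0.0278 | 0.0283 | 0.0098 | 0.0040 | 0.0052 |

## 6 Conclusion

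For non-minimum phase plants with held disturbances and $\kappa>0$, multi-rate feedback sees the unstable zero dynamics through a ripple of order $\tau^{r+1}$. This determines the optimal band to leading order for regular plants, and for even relative degree with at least three equally spaced samples. In the remaining equally spaced cases with $\kappa>0$, a factor of at most $3/2$ is left open. For patterns with $\kappa=0$ we have only an explicit lower bound. We have not optimized the memory or the input size of the matching controller.

## Appendix A. Proof of Lemma 3

Put $z_1=0$ and
$$z_{j+1}=Az_j-\dot z_j+(-1)^jBw^{(j)},\qquad1\le j\le r+1.$$
Then $z_j$ is a fixed linear combination of $\dot w,\dots,w^{(j-1)}$. Starting from $z_2=-B\dot w$, induction gives
$$z_j+A^{j-2}B\dot w\in\operatorname{span}\{B,\dots,A^{j-3}B\}.$$
Hence $Cz_j=0$ for $j\le r$, and $Cz_{r+1}=-g\dot w$. Define
$$z^\circ=z+\sum_{j=2}^{r+2}\tau^jb_j(t/\tau)z_j,\qquad w^\circ=\sum_{j=0}^{r+1}(-\tau)^jb_j(t/\tau)w^{(j)}.$$
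The function $z^\circ$ is continuous, and the pair $(z^\circ,w^\circ)$ satisfies both estimates of the lemma. Between multiples of $\tau$, the identity $b_j'=b_{j-1}$ and the recursion give
$$\dot z^\circ-Az^\circ-Bw^\circ=\tau^{r+2}b_{r+2}(t/\tau)(\dot z_{r+2}-Az_{r+2}),$$
$$\dot w^\circ=(-\tau)^{r+1}b_{r+1}(t/\tau)w^{(r+2)}.$$
Let $\bar w=w^\circ(k\tau)$ on $[k\tau,(k+1)\tau)$. Then $\|\bar w-w^\circ\|\le K\tau^{r+2}V$, so
$$\dot z^\circ=Az^\circ+B\bar w+q,\qquad\|q\|\le K\tau^{r+2}V.$$

It remains to remove $q$. Fix $F$ with $A+BF$ Hurwitz, and consider
$$\dot e=Ae+BFe(k\tau)-q\quad\text{on }[k\tau,(k+1)\tau).$$
The transition matrix over one period is $I+\tau(A+BF)+O(\tau^2)$. For small $\tau$ it has norm at most $1-\tau/K$ in a Lyapunov norm of $A+BF$. The forcing per period is at most $K\tau\|q\|$. Summing the geometric series gives a solution on $(-\infty,0]$ with $\|e\|\le K\|q\|$.

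The pair $\tilde z=z^\circ+e$, $\tilde w=\bar w+Fe(k\tau)$ is a trajectory with held input. It differs from $(z^\circ,w^\circ)$ by at most $K\tau^{r+2}V$. ∎

## Appendix B. Proof of Lemma 4

The functions $z_\nu$ are uniformly Lipschitz. Along a subsequence, $z_\nu\to z$ uniformly on bounded intervals and $w_\nu\to w$ weak-$*$. The limit is a bounded trajectory with $\|w\|\le\limsup\|w_\nu\|$. The sampling instants become dense and $\eta_\nu\to0$, so $Cz=0$. This settles the case $L=\infty$.

Let $L<\infty$, and write $\tau,\eta$ for $\tau_\nu,\eta_\nu$. The output $y_\nu=C_1z_\nu$ is of class $C^{r-1}$. Because $w_\nu$ is held, between multiples of $\tau$ we have
$$y_\nu^{(r)}=C_1A^rz_\nu+g_1w_\nu,\qquad y_\nu^{(r+1)}=f_\nu:=C_1A^{r+1}z_\nu+C_1A^rBw_\nu .$$
The functions $f_\nu$ are uniformly bounded.

Take a window $I=[t_0,t_0+(r+1)\tau)\subset(-\infty,0)$ with $t_0\in\tau\mathbb Z$, and put $Y(x)=y_\nu(t_0+\tau x)$. For any constant $a$, let $R$ be the $(r+1)$-fold integral from $0$ of $\tau^{r+1}(f_\nu(t_0+\tau x)-a)$. Then
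$$Y=S+\tau^{r+1}a\,b_{r+1}+R,\qquad |R|+|R^{(r)}|\le K\tau^{r+1}\sup_I|f_\nu-a|.\tag{B.1}$$
Here $S\in\mathcal S$, since it is $C^{r-1}$ and its derivative of order $r+1$ vanishes off the integers. Let $\theta_1$ and $\theta_2$ maximize and minimize $b_{r+1}$ on $\Theta$. They are distinct because $\kappa>0$, and $|Y|\le\eta$ on the set $X$ of Lemma 2.

First take $a=0$. Lemma 2 gives $|Y^{(r)}|\le K\eta+O(\tau^{r+1})$. Every period before $0$ lies in such a window, so
$$\sup_{t<0}|C_1A^rz_\nu+g_1w_\nu|\le K\eta/\tau^r+O(\tau)\to0 .$$
By (4), $w_\nu\to w$ uniformly on each $[-T,0)$. Consequently, on these intervals, $f_\nu$ converges uniformly to
$$C_1A^{r+1}z+C_1A^rBw=-g_1\dot w,$$
where the equality is the derivative of (4).

Now fix $t<0$, choose windows containing $t$, and take $a=-g_1\dot w(t)$. Then $\sup_I|f_\nu-a|\to0$. Applying $\Lambda$ to (B.1) gives
$$2\eta\ge|\Lambda Y|\ge\tau^{r+1}\big(2\kappa|\dot w(t)|-o(1)\big).$$
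Hence $|\dot w(t)|\le L$. ∎

## Appendix C. Proof of Proposition 1

Steps 1–3 prove the lower bound, and Steps 4–5 the upper bound.

*Step 1: starting from rest.* Let $\rho_0<\rho(D)$. Choose a hidden trajectory $(z,w)$ with $\|w\|\le D$ and $c^\top z(0)>\rho_0$. After a slight scaling, its input and its samples are bounded by $(1-\varepsilon)D$ and $(1-\varepsilon)\eta$ for some $\varepsilon>0$.

For small $\tau$ the sampled plant is controllable. So for each $j\ge1$ there is a trajectory with held input that vanishes before $-(j+n)\tau$ and equals $(z,w)$ from $-j\tau$ on. These trajectories can be bounded independently of $j$. Average them over $1\le j\le J$. At any time, all but at most $n$ of them equal either $0$ or $(z,w)$. For large $J$ the average is therefore hidden, with input bounded by $D$. Rename it $(z,w)$. It vanishes before $-(J+n)\tau$ and has the same value $z(0)$.

*Step 2: the cost of hidden motion.* Fix an initial state and an $h$-sparse controller with band less than $\Omega$. There is a finite history of disturbances and errors, ending at some time $k_0\tau$, all of whose admissible continuations satisfy $|s(k)|<\Omega$ for $k>k_0$. Otherwise, successive extensions would produce one trajectory with $|s(k)|\ge\Omega$ infinitely often.

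Call a continuation *quiet* if it has $v=0$ and $|d|\le d_0-D$. Take a quiet continuation and $k\ge k_1:=k_0+J+n$. Before time $k\tau$, add $\pm w(\cdot-k\tau)$ to the disturbance and $\mp Cz(\cdot-k\tau)$ to the errors. Both modifications are admissible and leave the fixed history intact. By induction over periods, they change neither the measurements nor the inputs before $k\tau$. They change $s(k)$ by $\pm c^\top z(0)$. Hence every quiet continuation satisfies
$$|s(k)|<\Omega-\rho_0\qquad(k\ge k_1).\tag{C.1}$$

*Step 3: the cost of sparse updates.* Put
$$\beta=(d_0-D)\Big|c^\top\!\int_0^he^{At}B\,dt\Big|\ge(d_0-D)h(1-Kh),$$
and suppose that $\Omega-\rho_0\le\beta$. From any quiet history ending at an index $k\ge k_1$, consider the two quiet continuations $d\equiv\pm(d_0-D)$. They share the input $u(k)$. If neither has an update at $k+1,\dots,k+M-1$, their values of $s(k+M)$ differ by $2\beta$, contrary to (C.1).

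For $M=1$ this is already a contradiction. For $M\ge2$, follow a continuation that has such an update until the update occurs, and repeat. The resulting trajectory has update frequency at least $1/(M-1)$, which contradicts sparsity. Thus $\Omega>\rho_0+\beta$, and the lower bound follows.

*Step 4: a linear estimate.* For an integer $W$ with $W\tau\ge1$, consider trajectories on $[-W\tau,0]$ with free initial state, held input $|w|\le d_0$, and errors $|v|\le\eta$. These data form a symmetric polyhedron $P$. Let $\mathbf y$ be the vector of samples of $Cz+v$ before $0$, and put
$$\rho_W=\max\{c^\top z(0):\text{data in }P,\ \mathbf y=0\}.$$
This linear program is feasible, and it is bounded by (7). Its value is nonincreasing in $W$ and at least $\rho(d_0)$. By (7), a diagonal subsequence of maximizers converges to a hidden trajectory. Hence $\rho_W\downarrow\rho(d_0)$.

Linear programming duality gives a vector $\ell$ with $c^\top z(0)-\ell^\top\mathbf y\le\rho_W$ on all of $P$. By symmetry, the same bound holds in absolute value. Apply this to the last $W$ periods of the plant, after subtracting the response to the known input $u$. We obtain an estimate $\hat s(k)$, linear in the samples and inputs of those periods, with
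$$|s(k)-\hat s(k)|\le\rho_W\qquad(k\ge W).$$

*Step 5: the closed loop.* Let $t_i=W\tau+ih$ for $i\ge0$. Apply $u=0$ before $t_0$, and $u=-\hat s(t_i)/h$ on $[t_i,t_{i+1})$. For $t=t_i+\alpha h$ with $0\le\alpha\le1$,
$$s(t)=(1-\alpha)s(t_i)+\alpha\big(s(t_i)-\hat s(t_i)\big)+\int_{t_i}^t(d+c^\top A\xi)\,dt'.$$
Bound $s(t_i)$ by the same identity with $\alpha=1$ on the preceding interval. For $t\ge t_2$ this gives
$$|s(t)|\le\rho_W+d_0h+Kh\sup_{[t-2h,t]}|\xi|.\tag{C.2}$$

The vector $x=\xi-Bs$ lies in $\ker c^\top$ and satisfies $\dot x=(I-Bc^\top)A(x+Bs)$. By Assumption 3,
$$\sup_{[0,t]}|\xi|\le K\Big(|\xi(0)|+\sup_{[0,t]}|s|\Big),\qquad\limsup_{t\to\infty}|\xi|\le K\limsup_{t\to\infty}|s|.$$
For small $h$, the first inequality and (C.2) show that $s$ and $\xi$ are bounded. The second then gives
$$\limsup_{t\to\infty}|s(t)|\le\frac{\rho_W+d_0h}{1-Kh}.$$
The controller is $h$-sparse, and $K$ does not depend on $W$. Letting $W\to\infty$ proves the upper bound. ∎
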